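# Probe-then-Commit with a Bounded Archive: Two Exact Thresholds for Covering the Pareto Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a probe-then-commit (PtC) bandit, a learner sees the $d$-dimensional outcomes of $q$ out of $K$ arms and then executes one of them. The convex hull of the executed outcomes is meant to cover the Pareto frontier of the unknown means. We ask how many executions this takes. Suppose that at most $B$ outcomes may be archived, irrevocably, over $T$ rounds, and measure the loss under the worst preference. For every $d\ge2$, we prove that the minimax loss is $\Theta(1)$ if $B<dK$, is $\Theta(1/\sqrt T)$ if $dK\le B<(2d-1)K$, and is $\Theta(1/T)$ if $B\ge(2d-1)K$. Thus one extra entry squares the rate, and an unlimited archive gives no further improvement in order. The thresholds come from the theorems of Carathéodory and Steinitz. As a consequence, one spare probe adds an $O(1/T)$ hypervolume guarantee to any regret-minimizing policy, at a regret cost independent of $T$. We also show that under Gaussian multi-modal probes no bounded archive achieves a polynomial rate.

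## I. Introduction

A device choosing among radio links or edge servers has two tasks. It must perform well under its current preference over throughput, delay and energy. It should also collect operating points that will serve other preferences later.

Shi [1] models this with the PtC protocol and treats the tasks in separate modes. The scalar mode spends every commit on the current preference. The hypervolume mode spends every commit on enlarging an archive of executed outcomes, and is stated to achieve a hypervolume gap of $\tilde O(K_Pd/\sqrt{qT}+d/\sqrt T)$, where $K_P$ is the frontier size. This raises a question: *how many commits does frontier coverage need?*

Carathéodory's theorem suggests $d$ per arm, because a point dominated by a convex hull is dominated by a mixture of $d$ of its generators. There are three obstacles. (i) The mean to be dominated is known only to accuracy $T^{-1/2}$. (ii) An outcome that is passed over cannot be recovered. (iii) The outcomes worth waiting for may be so rare that they never recur. We show that (i) raises the count to exactly $2d-1$ per arm, and that (ii) and (iii) do not raise it further.

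The contributions are the following.

- **Budgeted coverage (Sec. II).** We limit the archive and require it to serve all scalarizers at once. The resulting loss also bounds the hypervolume gap of [1].
- **Two online selectors (Sec. IV).** From $O(n)$ samples of an unknown law, one keeps $2d-1$ points whose hull dominates the mean up to $O(1/n)$. The other keeps $d$ points and achieves $O(1/\sqrt n)$.
- **Exact thresholds (Sec. V).** We find the minimax order in $T$ for every budget, with no logarithmic gap in $T$. The lower bounds hold even if the archive is chosen in hindsight. It follows that the two modes can be merged when $q\ge2$, whereas they conflict when $q=1$.
- **Noisy probes (Sec. VI).** With Gaussian modalities, the loss is at least of order $1/(B\sqrt{\log T})$.

### A. Related Work

*1) Random convex hulls.* Hayakawa [2], building on [3], proved that the hull of all $n$ samples of a bounded random vector is within $O(d/n)$ of the mean with high probability. Bullins et al. [4] study this distance in general norms. The $1/n$ rate for the full hull is therefore known. Reducing that hull by Carathéodory's theorem requires knowing the mean and having all samples at hand. We determine how many points are needed without either.

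*2) Data selection.* Hanneke et al. [5] found thresholds at $d$ and $2d$ for weighted data selection in linear regression, using Steinitz's theorem; see also [6]. This is the closest analogue of our two thresholds. Their selection is offline and its target is computable from the data, while our second threshold is statistical. Streaming hull algorithms [7] approximate the entire hull, so their size depends on the accuracy.

*3) Probing in bandits.* Seeing rewards before committing can greatly reduce scalar regret [8], [9]. Without probing, cumulative regret is known to conflict with the quality of a final recommendation [10]. Theorem 4(b) is an elementary instance of that conflict.

*4) Geometric tools.* We use Steinitz's theorem [11], whose quantitative forms are in [12], [13], and Bárány's colorful Carathéodory theorem [14]. Using the latter to obtain a positive fraction of good simplices is also an idea from [14]. Our normalization and sensitivity bounds adapt devices from coresets [15], [16].

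**Notation:** Let $Q=[0,1]^d$ with $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\Delta_d$ for the probability simplex, and $\preceq$ for the coordinate-wise order. Set $\Lambda=\log(eK)$. The positive constants $c,C$ depend only on $d$ and may change between lines.

## II. Problem Formulation

### A. PtC Protocol with a Bounded Archive

The arrays $(\mathbf r_t(k))_{k\in[K]}\in Q^K$ are i.i.d. over $t\in[T]$, with unknown law and means $\mu(k)$. Arms may be dependent within a round unless stated otherwise. The horizon is known.

In round $t$, the learner probes a set $S_t$ of $q$ arms, observes their outcomes, and executes some $k_t\in S_t$. It then decides, immediately and irrevocably, whether to add $\mathbf r_t(k_t)$ to its archive $\mathcal Y$. At most $B$ additions are allowed. In all other rounds the commit is free for any other purpose.

### B. Performance Metrics

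For $z\in Q$ and finite $Y\subset Q$, let $g(z,Y)$ be the least $\varepsilon\ge0$ such that $z-\varepsilon\mathbf1\preceq x$ for some $x\in\operatorname{conv}(Y\cup\{0\})$. The origin matters only when $Y$ is empty. By the minimax theorem,
$$g(z,Y)=\Big[\max_{w\in\Delta_d}\ \min_{x\in Y\cup\{0\}}\langle w,z-x\rangle\Big]^+.\tag{1}$$
In particular, $g\le1$, and $g$ is convex and $1$-Lipschitz in $z$ for $\ell_\infty$. Our loss is the *worst-preference gap*
$$\mathcal E_T=\max_{k\in[K]}g(\mu(k),\mathcal Y).$$
This is the additive $\varepsilon$-indicator [17] with time-sharing allowed. It is linked to both evaluation criteria of [1].

*1) Scalarizers.* Let $\mathcal C^*$ be the convex hull of the Pareto-optimal means. For every monotone $\phi$ that is $L_\phi$-Lipschitz in $\ell_\infty$,
$$\max_{\mathcal C^*}\phi-\max_{\operatorname{conv}(\mathcal Y\cup\{0\})}\phi\le L_\phi\mathcal E_T.$$
If $\mathcal E_T>0$, then (1) shows that a weighted sum attains equality. As in [1], the scalarized regret is $R_T^\phi=\sum_t\big(\max_k\phi(\mu(k))-\phi(\mathbf r_t(k_t))\big)$.

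*2) Hypervolume.* Let $\mathcal H$ denote dominated hypervolume above a reference point $z_{\rm ref}\preceq0$, and let $\mathcal A_T$ be the hull of all executed outcomes. With $D=\|\mathbf1-z_{\rm ref}\|_\infty$,
$$\mathcal L_T^{\rm HV}:=[\mathcal H(\mathcal C^*)-\mathcal H(\mathcal A_T)]^+\le dD^{d-1}\mathcal E_T.\tag{2}$$
To see this, remove from the region dominated by $\mathcal C^*$ the $d$ slabs of width $\mathcal E_T$ along its lower faces. The remainder, shifted by $-\mathcal E_T\mathbf1$, lies in the region dominated by $\mathcal A_T$.

## III. Motivating Examples

*1) A link with three states.* Take $d=2$. A link returns $(\frac12+h,\frac12+h)$ with probability $\frac12$. Otherwise it returns $(\frac34,\frac14)$ or $(\frac14,\frac34)$, with an unknown bias of order $T^{-1/2}$ between the two. Omitting the middle state costs $h/2$. Omitting the likelier extreme state costs order $T^{-1/2}$ when $h$ is a small multiple of $T^{-1/2}$, and the learner cannot tell which extreme is likelier. Two entries therefore lose order $T^{-1/2}$, while three lose nothing.

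*2) A server with rare states.* A server returns each of $(1,0)$ and $(0,1)$ with probability about $1/T$, and otherwise returns $(\frac12,\frac12)$. The two rare states suffice to cover the mean. However, a learner that waits for both may get only one and suffer a constant loss. It must be able to reuse an unfilled slot.

## IV. Algorithm Design

Each arm has its own *selector*. A selector reads $3n$ i.i.d. outcomes $X_1,X_2,\dots$ with law $P$ and mean $\mu$, in three stages of length $n$, and keeps a set $Y$. All unspecified choices follow fixed measurable rules.

### A. Geometric Preliminaries

The following one-sided forms of classical theorems are proved in Appendix A.

**Lemma 1.** For each $a\in(0,1]$ there is $\rho=\rho(a,d)\in(0,a]$ with the following property. Suppose that $V\subset\mathbb B$ is finite, $\operatorname{conv}V\supseteq a\mathbb B$, and $e\ne0$. Then some $V'\subseteq V$ with $|V'|\le2d-1$ satisfies
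$$\max_{v\in V'}\langle\theta,v\rangle\ge4\rho|\theta|\quad\text{whenever }\langle\theta,e\rangle\ge0.$$

**Lemma 2.** Let $Y_1,\dots,Y_d\subset Q$ be finite and nonempty, with $g(z,Y_i)\le\gamma$ for all $i$. Then there are $x_i\in Y_i$ with $g(z,\{x_1,\dots,x_d\})\le\gamma$.

### B. The Steinitz Selector

This selector aims to dominate a whole neighborhood of the empirical mean, shaped by the spread of the data. Fix $W=4d^{3/2}$ and $a=1/(8W)$. Take $\rho$ from Lemma 1, and fix a finite $\rho$-net $\mathcal V\subset\mathbb B$ of $\mathbb B$.

Let $\bar X$ be the mean of $X_1,\dots,X_n$. Let $Z$ be the list of these $n$ samples together with the $2d$ auxiliary points $\bar X\pm e_j$. Define the norm
$$\|w\|_Z=\frac1n\sum_{x\in Z}|\langle w,x-\bar X\rangle|.$$
By John's theorem, there is an invertible matrix $A$ with
$$|\theta|\le\|A^\top\theta\|_Z\le\sqrt d\,|\theta|\quad\text{for all }\theta.\tag{3}$$
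Put
$$y(x)=A(x-\bar X),\qquad\omega(x)=1+|y(x)|,\qquad\pi(x)=y(x)/\omega(x),$$
and define the cells $U(v,r)=\{x\in\mathbb R^d:|\pi(x)-v|\le r\}$. Call $v\in\mathcal V$ *heavy* if
$$\sum_{x\in Z\cap U(v,\rho)}\omega(x)\ge\frac{n}{4|\mathcal V|}.$$

**Algorithm 1 (Steinitz selector).**

1. Keep nothing. At the end of the stage, apply Lemma 1 to the heavy points with $e=A\mathbf1$, and declare each $v\in V'$ *open*.
2. When an outcome lies in $U(v,3\rho)$ for some open $v$, keep it and close every such $v$.
3. If some $v$ is still open, keep the first outcome $x$ with $|y(x)|\le W$.

Appendix B verifies that Lemma 1 applies. Stage 3 runs only if a slot is unused, so at most $2d-1$ outcomes are kept.

### C. The Carathéodory Selector

This selector keeps an outcome if the points kept so far remain likely to extend to a good $d$-tuple. Its parameter is a block length $N\le n/d$. Set $J=\lfloor n/(dN)\rfloor$, $\alpha=(2d)^{-d}$ and $\eta=\alpha/(3d+2)$.

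**Algorithm 2 (Carathéodory selector).**

1. Keep nothing, and set $z=\bar X$.
2. Keep nothing, and form $dJ$ disjoint blocks of $N$ outcomes. In each block, list $d$ points, with repeats allowed, that have the same value of $g(z,\cdot)$ as the block (Lemma 2 with equal sets). Draw one entry of each list uniformly. Arrange the draws into tuples $(\xi^i_1,\dots,\xi^i_d)$, $i\in[J]$. For $0\le j\le d$, define
$$\hat F_\gamma(x_1,\dots,x_j)=\frac1J\,\#\big\{i:g(z,\{x_1,\dots,x_j,\xi^i_{j+1},\dots,\xi^i_d\})\le\gamma\big\}.$$
Let $\hat\gamma$ be the least $\gamma$ with $\hat F_\gamma(\varnothing)\ge\alpha-\eta$.
3. Use $d$ consecutive windows of length $\lfloor n/d\rfloor$. In window $j$, keep as $x_j$ the first outcome $x$ with $\hat F_{\hat\gamma}(x_1,\dots,x_{j-1},x)\ge\alpha-(3j+1)\eta$. Stop if there is none.

### D. Probe Selection and Commit Rule

Suppose that $s\le q$ probes per round are devoted to coverage. Split the arms into $\lceil K/s\rceil$ groups of size at most $s$, and probe each group for $\lfloor T/\lceil K/s\rceil\rfloor$ rounds. In each round, pass the outcomes to their selectors in index order. As soon as one selector keeps its outcome, execute and archive that outcome, and withhold the remaining ones. Every selector uses $n=\lfloor sT/(12K)\rfloor$.

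## V. Theoretical Results

### A. The Two Thresholds

**Theorem 1.** Fix $d\ge2$, $1\le q\le K$, and $B\in\{0,1,\dots\}\cup\{\infty\}$. As $T\to\infty$,
$$\inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathbb E[\mathcal E_T]=\begin{cases}\Theta(1),&B<dK,\\ \Theta(T^{-1/2}),&dK\le B<(2d-1)K,\\ \Theta(T^{-1}),&B\ge(2d-1)K.\end{cases}$$

For the dimensions simulated in [1], namely $K=24$ and $d=4$, the thresholds are $96$ and $168$. An archive of $167$ outcomes has the same rate as one of $96$. An archive of $168$ has the same rate as one that stores everything.

Theorem 1 follows from Theorem 2 with $s=1$ and Theorem 3.

**Theorem 2 (Upper bounds).** Let $T\ge8dK$. Assume that $s=1$ or that the arms are independent.

(a) With Algorithm 1, at most $(2d-1)K$ outcomes are archived. For all $\varepsilon>0$,
$$\Pr(\mathcal E_T>\varepsilon)\le CKe^{-csT\varepsilon/K},\qquad\text{and hence}\qquad\mathbb E[\mathcal E_T]\le\frac{CK\Lambda}{sT}.$$

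(b) With Algorithm 2 and $N=\lceil\sqrt{n/\Lambda}\rceil$, keeping nothing if $N>n/d$, at most $dK$ outcomes are archived, and
$$\mathbb E[\mathcal E_T]\le C\sqrt{K\Lambda/(sT)}.$$

*Proof sketch.* In each direction, the error of $\bar X$ is at most a small fraction of the empirical spread, plus $O(1/n)$. In that direction, every point of one chosen cell exceeds $\bar X$ by the same fraction of the spread. If that cell is never hit, then its few earlier samples carried a constant share of the spread. The spread is then $O(1/n)$, and the fallback point suffices. For (b), Lemma 2 makes a constant fraction of tuples good, and each acceptance keeps that fraction positive. Appendix B gives the full proof.

**Theorem 3 (Lower bounds).** Allow the archive to be any set of at most $B$ probed outcomes, chosen after round $T$. There is $c_{d,K}>0$ such that, for every policy and every $T$, each of the following bounds holds on some instance with independent arms.

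(a) If $B<dK$, then $\mathbb E[\mathcal E_T]\ge c_{d,K}$.

(b) If $B<(2d-1)K$, then $\mathbb E[\mathcal E_T]\ge c_{d,K}/\sqrt{qT}$.

(c) For every $B$, $\mathbb E[\mathcal E_T]\ge\min\{1/2,\ K/(4qT)\}$.

*Proof sketch.* For (b), each arm is supported on a very flat pyramid over a $(d-1)$-dimensional cross-polytope. This pyramid has $2d-1$ vertices. Two nearly indistinguishable instances share these supports, and every vertex is needed in at least one of them. Appendix C gives the full proof.

*Remark 1 (Source of the middle regime).* If the means were known, Algorithm 2 could use $z=\mu$ and $N=\lfloor n/(C\log n)\rfloor$. Proposition 2 in Appendix B would then give $O(\log T/T)$ with only $dK$ entries. The additional $(d-1)K$ entries are thus the price of not knowing the means.

*Remark 2 (Dependence on $K$ and $q$).* For independent arms and $T\ge8dK$, Theorem 2(a) with $s=q$ matches Theorem 3(c) up to a factor $C\Lambda$. The instance in Theorem 3(c) has $K_P=1$. When all coordinates of $z_{\rm ref}$ are negative, it also forces an expected hypervolume gap of order $\min\{1,K/(qT)\}$. So the dependence on $K$ cannot be replaced by dependence on $K_P$ alone, here or in the bound stated in [1].

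### B. Serving Both Modes with One Policy

**Theorem 4.** (a) Let $q\ge2$ and $T\ge8dK$, and take any host policy that uses $q-1$ probes. There is a $q$-probe policy that satisfies, on every sample path,
$$R_T^\phi\le R_T^\phi(\text{host})+(2d-1)KL_\phi.$$
It also satisfies $\mathbb E[\mathcal E_T]\le CK\Lambda/T$ and $\mathbb E[\mathcal L_T^{\rm HV}]\le CD^{d-1}K\Lambda/T$.

(b) Let $q=1$, $K\ge2$ and $\phi(x)=x_1$. Suppose that a policy has $\mathbb E[R_T^\phi]\le R$ on every instance. Then on some instance, even with $B=\infty$,
$$\mathbb E[\mathcal E_T]\ge\min\{1/2,\ (K-1)/(4R)\}.$$

With a single probe, a $1/T$ coverage rate therefore forces linear regret. With a spare probe, it costs a bounded amount. The proof is in Appendix D.

## VI. Extension: Multi-Modal Feedback

In the multi-modal model of [1], a probe returns $M$ noisy readings of the outcome. Suppose that the noises are independent $\mathcal N(0,\sigma_m^2I)$ vectors with $\sigma_m>0$, and put $\sigma_{\rm eff}^{-2}=\sum_m\sigma_m^{-2}$. The archive holds true outcomes, but each decision to archive is made from the readings.

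**Theorem 5.** For every finite $B\ge1$ and every $T$, there is an instance on which every policy has
$$\mathbb E[\mathcal E_T]\ge\frac1{64B}\min\Big\{1,\frac{\sigma_{\rm eff}}{\sqrt{\log(eT)}}\Big\}.$$

At any fixed noise level, a $1/T$ rate thus needs $B=\Omega(T/\sqrt{\log T})$, whatever fusion rule is used. The proof is in Appendix E.

## VII. Conclusion

With exact probes, covering the frontier for all preferences needs $dK$ archived outcomes for consistency and $(2d-1)K$ for the optimal rate. Three matters remain open. Our constants are not explicit in $d$, and Algorithm 1 uses a net of exponential size. We do not know whether the factor $\log(eK)$ is necessary. Finally, our upper bounds transfer to the hypervolume gap, but its exact thresholds may be lower, because surplus volume in one region can offset a deficit in another.

## Appendix A: Proofs of Lemmas 1 and 2

We use two classical results.

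- **Steinitz [11].** If $0$ is interior to the hull of a set in $\mathbb R^m$, then it is interior to the hull of at most $2m$ of its points.
- **Colorful Carathéodory for cones [14].** If a vector lies in the cone generated by each of $d$ nonempty sets in $\mathbb R^d$, then it lies in the cone generated by some choice of one point from each set.

*Proof of Lemma 1.* First let $V\subset\mathbb B$ be any compact set with $\operatorname{conv}V\supseteq a\mathbb B$. By Carathéodory's theorem for cones, $e$ is a strictly positive combination of linearly independent points $v_1,\dots,v_k\in V$, with $k\ge1$. Let $L$ be their span. Steinitz's theorem gives at most $2(d-k)$ further points of $V$ whose projections onto $L^\perp$ have $0$ in the interior of their hull, relative to $L^\perp$. Let $V'$ consist of all these points, so that $|V'|\le2d-k\le2d-1$.

Take $\theta\ne0$ with $\langle\theta,e\rangle\ge0$. Either some $\langle\theta,v_i\rangle$ is positive, or all of them vanish. In the second case $\theta\in L^\perp$, and one of the further points has positive inner product with $\theta$. Thus
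$$\max_{v\in V'}\langle\theta,v\rangle>0.\tag{4}$$

Now suppose that the lemma fails for $\rho=a/i$, with a counterexample $(V_i,e^{(i)})$ and $|e^{(i)}|=1$, for every $i\ge1$. Along a subsequence, $V_i\to V$ in the Hausdorff metric and $e^{(i)}\to e$. The limit satisfies $\operatorname{conv}V\supseteq a\mathbb B$. Choose $V'$ as above, and approximate it point by point with sets $V_i'\subseteq V_i$. There are unit vectors $\theta_i$ with $\langle\theta_i,e^{(i)}\rangle\ge0$ and $\max_{v\in V'_i}\langle\theta_i,v\rangle<4a/i$. Any limit point of $(\theta_i)$ contradicts (4). ∎

*Proof of Lemma 2.* Choose $p_i\in\operatorname{conv}Y_i$ with $p_i\succeq z-\gamma\mathbf1$. For $\tau>0$, the cone generated by $Y_i-p_i+\tau\mathbf1$ contains $\mathbf1$. Hence
$$\mathbf1=\sum_i\lambda_i(x_i-p_i+\tau\mathbf1)$$
for some $x_i\in Y_i$ and $\lambda_i\ge0$, not all zero. Dividing by $\sum_i\lambda_i$ shows that a convex combination of the $x_i$ dominates $z-(\gamma+\tau)\mathbf1$. There are finitely many choices of $(x_i)$, so we may let $\tau\to0$. ∎

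## Appendix B: Proof of Theorem 2

We first analyze each selector on a single stream.

**Proposition 1.** Algorithm 1 is well defined, and $\Pr(g(\mu,Y)>\varepsilon)\le Ce^{-cn\varepsilon}$ for all $\varepsilon>0$.

*Proof.* Write $\hat{\mathbb E}$ for the average over $X_1,\dots,X_n$. Fix $u\ge1$.

### Step 1: The heavy points surround the origin

Applying (3) to the coordinate vectors gives
$$\sum_{x\in Z}|y(x)|\le nd^{3/2}=nW/4,\qquad\sum_{x\in Z}\omega(x)\le n+2d+nd^{3/2}\le nW.\tag{5}$$
Let $|\theta|=1$. Since $\sum_{x\in Z}y(x)=0$, the lower bound in (3) gives
$$\sum_{x\in Z}\omega(x)[\langle\theta,\pi(x)\rangle]^+\ge n/2.$$
The points of $Z$ that lie in no heavy cell $U(v,\rho)$ have total $\omega$-weight at most $n/4$, so they contribute at most $n/4$. By (5), some point in a heavy cell therefore has $\langle\theta,\pi(x)\rangle\ge1/(4W)=2a$. The center $v$ of that cell has $\langle\theta,v\rangle\ge2a-\rho\ge a$. So the hull of the heavy points contains $a\mathbb B$, and Lemma 1 applies.

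### Step 2: The error of the mean is small relative to the spread

We claim that, with probability at least $1-Ce^{-u}$,
$$|\langle w,\mu-\bar X\rangle|\le\frac{\rho}{\sqrt d}\|w\|_Z+\frac{Cu}n\quad\text{for all }w\in\Delta_d.\tag{6}$$

Let $\Sigma$ be the covariance of $P$. For a constant $\lambda\ge1$, put $\Gamma=\Sigma+(\lambda u/n)I$ and $\zeta=\Gamma^{-1/2}(X-\mu)$. Then $\mathbb E\zeta_j^2\le1$ and $|\zeta|^2\le b:=dn/(\lambda u)$. Each entry of $\zeta\zeta^\top$ is bounded by $b$ and has variance at most $b$.

Apply Bernstein's inequality to each entry of $\zeta$ and of $\zeta\zeta^\top$. With probability at least $1-Ce^{-u}$, we have $|\hat{\mathbb E}\zeta|\le C\sqrt{u/n}$, and every entry of $(\hat{\mathbb E}-\mathbb E)\zeta\zeta^\top$ has absolute value at most $\sqrt{2d/\lambda}+2d/\lambda$. Choose $\lambda=\lambda(d)$ so that this is at most $1/(2d)$. That matrix then has operator norm at most $1/2$, which yields
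$$w^\top\Gamma w\le2\hat{\mathbb E}\langle w,X-\mu\rangle^2+2\lambda u|w|^2/n.$$

Let $w\in\Delta_d$ and $\beta=|\langle w,\mu-\bar X\rangle|$. Since $|\langle w,X-\mu\rangle|\le1$, we have $\hat{\mathbb E}\langle w,X-\mu\rangle^2\le\|w\|_Z+\beta$. Hence
$$\beta^2\le|\hat{\mathbb E}\zeta|^2\,w^\top\Gamma w\le\frac{Cu}n\Big(\|w\|_Z+\beta+\frac un\Big).$$
The arithmetic–geometric mean inequality now gives (6).

### Step 3: Populated cells are hit again

We claim that, for some $C_1=C_1(d)$, the following holds with probability at least $1-Ce^{-u}$:

(∗) For every $v\in\mathcal V$, if $U(v,\rho)$ contains at least $C_1u$ of the samples $X_1,\dots,X_n$, then some Stage 2 outcome lies in $U(v,3\rho)$.

The cells depend on the data, and a direct VC bound would lose a factor $\log n$. We instead approximate them from a fixed family of size $e^{Cu}$.

*Comparing two norms.* On the $(d+1)$-dimensional space of affine functions, let $\|f\|_Q=\max_Q|f|$ and define
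$$\|f\|_P=\mathbb E|f(X)|+\|f\|_Q/n,\qquad\|f\|_n=\hat{\mathbb E}|f(X)|+\|f\|_Q/n.$$
The *sensitivity* of a norm on this space is $S(x)=\max_{\|f\|\le1}|f(x)|$. For any measure $\nu$,
$$\int|f|\,d\nu\le\|f\|\ \text{ for all }f\quad\Longrightarrow\quad\int S\,d\nu\le d+1.\tag{7}$$
Indeed, Auerbach's lemma gives a basis $f_0,\dots,f_d$ of unit vectors in which every unit vector has coefficients in $[-1,1]$. Thus $S\le\sum_j|f_j|$.

Let $S_P$ and $S_n$ be the sensitivities of the two norms. Then $\|f\|_n\le\kappa_1\|f\|_P$ and $\|f\|_P\le\kappa_2\|f\|_n$, where
$$\kappa_1=1+\hat{\mathbb E}S_P(X),\qquad\kappa_2=1+\int S_n\,dP.$$
By (7), $\mathbb E\kappa_1\le d+2$.

For $\kappa_2$, consider the norm $\|f\|'=\|f\|_n+|f(X_{n+1})|/n$, with sensitivity $S'$. It is symmetric in $X_1,\dots,X_{n+1}$. It is also at most $2\|f\|_n$, so $S_n\le2S'$. By (7), $\frac1n\sum_{i\le n+1}S'(X_i)\le d+1$. Exchangeability gives $\mathbb ES'(X_{n+1})\le d+1$, and so $\mathbb E\kappa_2\le2d+3$.

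By Markov's inequality, $\kappa_1,\kappa_2\le e^u$ except with probability $Ce^{-u}$.

*Pointwise control.* Write $f(x)=\langle w,x-\bar X\rangle+f(\bar X)$, and note that
$$\|w\|_Z=\hat{\mathbb E}|f(X)-f(\bar X)|+2\|w\|_1/n.$$
If $f(\bar X)=0$, then $\|f\|_Q\le\|w\|_1$, so $\|f\|_n\le\|w\|_Z$. By (3), each coordinate function $y_j$ of $y$ therefore has $\|y_j\|_n\le\sqrt d$.

For general $f$, we have $|f(\bar X)|\le\hat{\mathbb E}|f(X)|$ and $\|w\|_1\le2\|f\|_Q$. Hence $\|w\|_Z\le4\|f\|_n$. By (3), $|\langle w,x-\bar X\rangle|\le\|w\|_Z|y(x)|$, so
$$|f(x)|\le4\|f\|_n\,\omega(x)\quad\text{for all }x.\tag{8}$$

*A fixed family.* Take a deterministic net $\mathcal F$ of the ball $\{\|f\|_P\le\sqrt d\,e^u\}$, with mesh $\rho e^{-u}/(8\sqrt d)$ in $\|\cdot\|_P$. The volume bound allows $|\mathcal F|\le e^{Cu}$.

When $\kappa_1,\kappa_2\le e^u$, there is $y'\in\mathcal F^d$ with $\|y_j-y_j'\|_n\le\rho/(8\sqrt d)$ for all $j$. By (8), $|y(x)-y'(x)|\le\rho\,\omega(x)/2$. Setting $\pi'=y'/(1+|y'|)$, we obtain
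$$|\pi(x)-\pi'(x)|\le2|y(x)-y'(x)|/\omega(x)\le\rho.$$
Thus $H=\{x:|\pi'(x)-v|\le2\rho\}$ satisfies $U(v,\rho)\subseteq H\subseteq U(v,3\rho)$.

As $(y',v)$ ranges over $\mathcal F^d\times\mathcal V$, the sets $H$ form a deterministic family of size at most $e^{Cu}$. By exchangeability, a fixed set contains at least $\ell$ Stage 1 samples and no Stage 2 sample with probability at most $2^{-\ell}$. A union bound with $C_1$ large proves (∗).

### Step 4: The fallback is available

By (5), the ellipsoid $\{x:|y(x)|\le W\}$ contains at least three quarters of $X_1,\dots,X_n$. Ellipsoids in $\mathbb R^d$ have finite VC dimension. By the Vapnik–Chervonenkis inequality, this ellipsoid has $P$-mass at least $1/2$, except with probability $Ce^{-cn}$. Stage 3 then contains a point of it, except with probability $2^{-n}$.

### Step 5: Every preference is served

Work on the events of Steps 2–4. Fix $w\in\Delta_d$ and put $\theta=A^{-\top}w$. Then $\langle w,x-\bar X\rangle=\langle\theta,y(x)\rangle$ and $\langle\theta,A\mathbf1\rangle=1$. By (3) and (6),
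$$\langle w,\mu-\bar X\rangle\le\rho|\theta|+Cu/n.\tag{9}$$
Lemma 1 gives $v\in V'$ with $\langle\theta,v\rangle\ge4\rho|\theta|$. Therefore
$$\langle w,x-\bar X\rangle\ge\rho|\theta|\,\omega(x)\quad\text{for all }x\in U(v,3\rho).\tag{10}$$

Suppose that $v$ was closed in Stage 2. Then a kept point $x$ satisfies (10). Since $\omega\ge1$, (9) gives $\langle w,\mu-x\rangle\le Cu/n$.

Suppose instead that $v$ stayed open. By (∗), $U(v,\rho)$ contains at most $C_1u+2d$ points of $Z$. Since $v$ is heavy, one of them has $\omega(x)\ge cn/u$. Every $x\in Z$ has $\langle w,x-\bar X\rangle\le1$, so (10) forces $|\theta|\le Cu/n$. The point $x_0$ kept in Stage 3 has $\langle w,x_0-\bar X\rangle\ge-W|\theta|$. With (9), this gives $\langle w,\mu-x_0\rangle\le Cu/n$.

By (1), $\Pr(g(\mu,Y)>Cu/n)\le Ce^{-u}+Ce^{-cn}$ for every $u\ge1$. Since $g\le1$, the proposition follows. ∎

**Proposition 2.** Run Algorithm 2 with any $z\in Q$ that is independent of Stages 2 and 3. With probability at least $1-Cn^de^{-cn/N}$,
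$$g(\mu,Y)\le3\|z-\mu\|_\infty+C/N.$$

*Proof.* Condition on $z$. The draws in Stage 2 are i.i.d. with some law $\nu$. Each draw is one of $N$ samples from $P$, so $\nu(G)\le NP(G)$ for every measurable $G$. Define $F_\gamma(x_1,\dots,x_j)$ as the probability that $g(z,\{x_1,\dots,x_j,\xi_{j+1},\dots,\xi_d\})\le\gamma$, where the $\xi_i$ are independent with law $\nu$.

### Step 6: A constant fraction of tuples is good

Let $\gamma^*$ be twice the expectation of $g(z,\text{block})$. Apply Proposition 1 inside a block, with stage length $\lfloor N/3\rfloor$. This gives $\mathbb Eg(\mu,\text{block})\le C/N$, a bound that is trivial for $N<3$. Hence
$$\gamma^*\le2\|z-\mu\|_\infty+C/N.$$
By Markov's inequality, $d$ independent blocks all have $g(z,\cdot)\le\gamma^*$ with probability at least $2^{-d}$. In that case Lemma 2 applies to their lists, and the draws select the resulting tuple with probability at least $d^{-d}$. Thus $F_{\gamma^*}(\varnothing)\ge\alpha$.

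### Step 7: A good tuple is found online

Stage 3 is independent of Stage 2, and it contains at most $(d+1)n^d$ tuples of length between $0$ and $d$. For each such tuple, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_\gamma|\hat F_\gamma-F_\gamma|\le\eta$, except with probability $2e^{-2J\eta^2}$. Let $\Omega$ be the event that all these bounds hold. On $\Omega$ we have $\hat\gamma\le\gamma^*$.

If $x_1,\dots,x_{j-1}$ have been kept, define
$$G_j=\{x:F_{\hat\gamma}(x_1,\dots,x_{j-1},x)\ge\alpha-3j\eta\}.$$
This set is determined before window $j$. So the event that $P(G_j)\ge\eta/N$ but window $j$ misses $G_j$ has probability at most $e^{-\eta\lfloor n/d\rfloor/N}$. Exclude these $d$ events, and work on $\Omega$.

The previous acceptance, or the definition of $\hat\gamma$ when $j=1$, gives $\hat F_{\hat\gamma}(x_1,\dots,x_{j-1})\ge\alpha-(3j-2)\eta$. Hence
$$\int F_{\hat\gamma}(x_1,\dots,x_{j-1},x)\,\nu(dx)=F_{\hat\gamma}(x_1,\dots,x_{j-1})\ge\alpha-3j\eta+\eta.$$
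The integrand lies in $[0,1]$, so $\nu(G_j)\ge\eta$ and $P(G_j)\ge\eta/N$. Window $j$ therefore contains a point of $G_j$, and on $\Omega$ that point passes the test. Thus some $x_j$ is kept.

Finally, $\hat F_{\hat\gamma}(x_1,\dots,x_d)\ge\alpha-(3d+1)\eta>0$. This quantity is an indicator, so $g(z,Y)\le\hat\gamma\le\gamma^*$. The Lipschitz property of $g$ completes the proof. ∎

### Step 8: From one stream to $K$ arms

Each group receives at least $sT/(2K)-1$ rounds. An arm's outcome is withheld in at most $(2d-1)(s-1)$ of them. Since $T\ge8dK$, each selector receives at least
$$sT/(2K)-2ds\ge sT/(4K)\ge3n$$
outcomes. Also $sT/(12K)\ge1$, so $n\ge sT/(24K)$.

If $s=1$, nothing is withheld. If the arms are independent, withholding depends only on the past and on the other arms. In both cases, each selector sees an i.i.d. stream from its own arm.

Part (a) follows from Proposition 1, a union bound over the arms, and integration of the tail.

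For (b), we show $\mathbb E[\mathcal E_T]\le C\sqrt{\Lambda/n}$. This is trivial if $n\le C_2\Lambda$, where $C_2=C_2(d)$ is a large constant. Otherwise $N\le n/d$ and $n/N\ge\sqrt{n\Lambda}/2$. The total failure probability in Proposition 2 is then at most
$$CKn^de^{-c\sqrt{n\Lambda}}\le Cn^de^{-c\sqrt n/2}\le C/\sqrt n.$$
By Hoeffding's inequality, the largest of the $K$ errors $\|\bar X-\mu\|_\infty$ has expectation at most $C\sqrt{\Lambda/n}$. Since $1/N\le\sqrt{\Lambda/n}$, part (b) follows. ∎

## Appendix C: Proof of Theorem 3

### Step 1: Separated arms

Choose distinct points $c_1,\dots,c_K$ with positive coordinates and $|c_k|=1/2$. Put $w_k=c_k/\|c_k\|_1$. Then $\langle w_k,x-c_k\rangle<0$ for $x=0$ and for $x=c_l$ with $l\ne k$.

By continuity, there is $r\in(0,1)$, depending only on $d$ and $K$, with the following properties. The balls $c_k+r\mathbb B$ are disjoint and lie in $Q$. Every $w\in w_k+r\mathbb B$ has positive coordinates and $\|w\|_1\le2$. For every such $w$,
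$$\langle w,x-c_k\rangle\le-r\quad\text{if }x=0\text{ or }x\in c_l+r\mathbb B\text{ with }l\ne k.\tag{11}$$
In Steps 2 and 3, the arms are independent and arm $k$ is supported in $c_k+r\mathbb B$. We apply (1) with the weight $w/\|w\|_1$.

### Step 2: Fewer than $dK$ entries

Let $a_1,\dots,a_d$ be unit vectors that form a regular simplex centered at $0$ in $w_k^\perp$. Let arm $k$ be uniform on the points $c_k+ra_i$, so that $\mu(k)=c_k$.

If $B<dK$, the archive omits some point $c_k+ra_i$. Take $w=w_k+ra_i$. Every other outcome $x$ of arm $k$ has $\langle w,x-c_k\rangle=-r^2/(d-1)$. Together with (11), this gives $\mathcal E_T\ge r^2/(2(d-1))$, which proves (a).

### Step 3: Fewer than $(2d-1)K$ entries

Set $\delta=1/(2\sqrt{qT})$ and $h=r^2\delta/(4(d-1))$. Let $a_{k,1},\dots,a_{k,d-1}$ be an orthonormal basis of $w_k^\perp$. In instance $\iota\in\{+1,-1\}$, arm $k$ returns

- the apex $c_k+h\mathbf1$ with probability $1/2$;
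- the point $c_k\pm ra_{k,j}$ with probability $(1\pm\iota\delta)/(4(d-1))$, for each $j$.

Its mean is
$$\mu(k)=c_k+\frac h2\mathbf1+\frac{\iota r\delta}{2(d-1)}\sum_ja_{k,j}.$$

If the archive omits the apex of arm $k$, then $w=w_k$ gives $\mathcal E_T\ge h/2$ in both instances.

If it omits $c_k+\iota ra_{k,j}$, take $w=w_k+\iota ra_{k,j}$. In instance $\iota$,
$$\langle w,\mu(k)-c_k\rangle=\tfrac h2\|w\|_1+2h.$$
Every archived point, and the origin, has $\langle w,x-c_k\rangle\le h\|w\|_1$. Hence $\mathcal E_T\ge2h/\|w\|_1-h/2\ge h/2$.

There are $(2d-1)K$ support points in total, so at least one is omitted. Let $G$ be the event that an apex or a point $c_k+ra_{k,j}$ is omitted. Then $\mathcal E_T\ge h/2$ on $G$ in instance $+1$, and on $G^c$ in instance $-1$.

One probed outcome has Kullback–Leibler divergence
$$\frac\delta2\log\frac{1+\delta}{1-\delta}\le2\delta^2$$
between the instances. By the chain rule, the full histories have divergence at most $2qT\delta^2=1/2$. Pinsker's inequality gives $\Pr_{+1}(G)+\Pr_{-1}(G^c)\ge1/2$. One of the instances therefore has $\mathbb E[\mathcal E_T]\ge h/8$, which proves (b).

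### Step 4: Any number of entries

When all outcomes are $0$, some arm $k$ is probed at most $qT/K$ times in expectation. Change this arm so that it returns $\mathbf1$ with probability $p=\min\{1,K/(2qT)\}$, and $0$ otherwise.

Couple the two runs so that they agree until a nonzero outcome is probed. This happens with probability at most $pqT/K\le1/2$. If it does not happen, then $\mathcal E_T=p$. This proves (c). ∎

## Appendix D: Proof of Theorem 4

(a) Simulate the host on its own $q-1$ probes. Run the policy of Theorem 2(a) with $s=1$ on the remaining probe, padding the probe set if the two overlap. Execute the host's choice unless the selector keeps its outcome.

All feedback comes from probes, so these overrides do not change the simulated host. There are at most $(2d-1)K$ overrides, and each changes $\phi$ by at most $L_\phi$. The coverage bounds follow from Theorem 2(a) and (2).

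(b) Let arm $1$ always return $e_1$, and let every other arm return $0$. The regret equals the number of pulls of the other arms. So one of them is pulled at most $R/(K-1)$ times in expectation.

Change that arm so that it returns $e_2$ with probability $p=\min\{1,(K-1)/(2R)\}$, and $0$ otherwise. By the coupling in Appendix C, Step 4, with probability at least $1/2$ the outcome $e_2$ is never seen. In that case $\mathcal E_T\ge p$. ∎

## Appendix E: Proof of Theorem 5

Set $p=1/(32B)$, $h=\min\{1,\sigma_{\rm eff}/\sqrt{\log(eT)}\}$ and $b=h/\sigma_{\rm eff}$. Let arm $1$ return $h\chi_te_1$, where the $\chi_t$ are i.i.d. Bernoulli$(p)$. Let all other arms return $0$. Generate the readings of arm $1$ in every round, whether or not it is probed.

Let $L_t$ be the likelihood ratio of those readings in round $t$, for $\chi_t=1$ against $\chi_t=0$. Given $\chi_t=1$, we have $\log L_t\sim\mathcal N(b^2/2,b^2)$. Since $b^2\le1/\log(eT)\le1$,
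$$\Pr(L_t>e^2\mid\chi_t=1)\le e^{-9/(8b^2)}\le1/T.$$

Let $I_t$ be the event that arm $1$ is archived in round $t$. It depends on $\chi_t$ only through the readings, so
$$\Pr(I_t\mid\chi_t=1)\le e^2\Pr(I_t\mid\chi_t=0)+1/T\le2e^2\Pr(I_t)+1/T.$$
We have $\sum_t\Pr(I_t)\le B$. The probability of ever archiving a nonzero outcome is therefore at most $p(2e^2B+1)\le1/2$. If none is archived, then $\mathcal E_T=hp$. Hence $\mathbb E[\mathcal E_T]\ge hp/2=h/(64B)$. ∎
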